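# Limits of Radio Frequency Energy Harvesting with a Drifting Energy Arrival Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A node that sees the ambient energy level only while it harvests must pay for what it learns about its source. Zou, Gidmark, Charalambous and Johansson studied when such a node should sleep if the source is a fixed two-state Markov chain. They left open sources with more levels and with time-varying parameters. We determine, up to logarithmic factors, how much energy is lost when the transition probabilities are unknown and drift. Consider a fixed number of levels with known rewards of both signs, no battery constraint, $T$ time-slots, and total drift at most $V$, where $1\le V\le T$. The minimax regret against a node that knows the model is then $\tilde\Theta(V^{1/4}T^{3/4})$, which exceeds the familiar $V^{1/3}T^{2/3}$ rate of drifting bandits.

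The lower bound needs only a positively correlated Gilbert-Elliott chain in which one parameter moves by a small amount $\delta$ per slot. We construct a random source of this kind from which no policy gains energy in expectation, although an informed node gains order $\delta^{1/4}$ per slot. The upper bound is attained by a polynomial-time policy that needs no mixing assumption and does not know $V$.

## I. Introduction

Ambient radio frequency energy comes from other people's traffic. It arrives in bursts, and the frequency of the bursts changes as users come and go. A node that wakes up between bursts wastes energy, while a sleeping node notices neither a new burst nor a change in the traffic.

Zou et al. [1] modeled the first difficulty by a Gilbert-Elliott chain that is observed only during harvesting. They showed that a threshold policy is optimal for known parameters, and proposed Bayesian learning for unknown ones. They closed by asking about chains with more levels and parameters that change over time. In this paper, we ask how well any policy can do once both extensions are made.

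For time-invariant chains, learning with this kind of observation was analyzed in [2], [3]. Ortner et al. [3] obtain regret $\tilde O(\sqrt T)$, with constants depending on the diameters and mixing times of the chains. For independent rewards whose means drift by a total of $V$, Besbes et al. [4] established the rate $V^{1/3}T^{2/3}$. For drifting Markov decision processes, Cheung et al. [5] proved an upper bound of order $V^{1/4}T^{3/4}$ times the diameter. Later work found that $V^{1/3}T^{2/3}$ is optimal for a fixed episode length [6], even when $V$ is unknown [7].

Upper bounds with both exponents have been given for drifting restless bandits [8], [9], with all states observed and a Lagrangian benchmark. Musavi et al. [10] schedule a limited number of observations under known drift bounds. To the best of our knowledge, no lower bound above $V^{1/3}T^{2/3}$ was known for the harvesting problem, and no sublinear guarantee under drift was known without a mixing assumption.

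Our contributions are the following. Throughout, rewards are known and bounded, and the battery is not modeled.

- We construct slowly drifting sources on which even the Bayes-optimal policy gains nothing, while an informed node gains steadily. This gives an $\Omega(V^{1/4}T^{3/4})$ lower bound for $1\le V\le T$, already for the two-state model of [1].
- We give one policy with regret $O(\sqrt k\,V^{1/4}T^{3/4}\log^{5/2}(kT))$ on every $k$-state source, simultaneously for all $1\le V\le T$. The chain may be periodic, reducible or arbitrarily slow. Hence, no fixed number of levels gives a worse exponent than two levels do.
- We show that the worst-case regret grows with the number of states, by a factor between $k^{1/4}$ and $k^{1/2}$ up to logarithms, when the drift is slow enough relative to $k$. We also find the exponent for Hölder-continuous drift.

Section II gives the model. Section III proves the lower bound, and Section IV the upper bound. Section V applies them to specific drift models, and Section VI concludes.

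## II. System Model

The source has a set $\mathcal X$ of $k\ge2$ states and a known reward function $r:\mathcal X\to[-1,1]$. It is specified by an initial state and a sequence $\mathbf P=(P_0,P_1,\dots)$ of stochastic matrices, fixed in advance, with
$$\Pr(s_{t+1}=y\mid s_0,\dots,s_t)=P_t(s_t,y).$$
If the node harvests in slot $t$, it receives $r(s_t)$ and observes $s_t$. If it sleeps, it receives and observes nothing.

The model of [1] has states $G$ and $B$ with rewards $r_1>0$ and $-r_0<0$. It moves from $G$ to $B$ with probability $p$ and from $B$ to $G$ with probability $q$, where $p+q<1$.

A policy $\pi$ chooses each action from past observations and private randomness. Let $J_T(\pi,\mathbf P)$ be its expected total reward in slots $0,\dots,T-1$, and define
$$J_T^\star(\mathbf P)\triangleq\max_\pi J_T(\pi,\mathbf P),\qquad \mathrm{Reg}_T(\pi)\triangleq J^\star_T(\mathbf P)-J_T(\pi,\mathbf P).$$
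The benchmark is thus an *informed* node, which knows $\mathbf P$ but also sees the state only by harvesting. On a common trajectory, the rewards of two policies differ by at most one per slot.

To measure drift, let $\|P-Q\|\triangleq\max_x\frac12\sum_y|P(x,y)-Q(x,y)|$. For a set $I$ of slots, let $\mathrm{osc}(I)$ be the largest value of $\|P_t-P_{t'}\|$ over $t,t'\in I\cap[0,T)$. For an integer $L\ge1$, we call the source *$L$-coherent* if
$$\sum_{0\le i<T/L}\mathrm{osc}\big([iL,(i+1)L]\big)\le 2T/L^2. \tag{1}$$
Roughly, the parameters move by $1/L$ over a typical window of $L$ slots.

*Remark 1:* Condition (1) holds whenever the total drift $\sum_{t<T-1}\|P_{t+1}-P_t\|$ is at most $T/L^2$. It allows abrupt as well as gradual changes.

## III. Lower Bound with Drifting Transition Probabilities

In this section, we build a source whose active periods end before the node can recover the cost of finding them. As in [4], the source is redrawn independently in successive blocks. Unlike there, the argument compares the cost and the value of a discovery directly.

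### A. Construction of the source

Fix $r_0,r_1\in(0,1]$ and integers $m,L\ge1$. The case $m=1$ is the two-state model. Let
$$D\triangleq\lceil L/\sqrt m\rceil,\qquad w\triangleq\big\lceil16\sqrt{Dr_0/r_1}\big\rceil,\qquad p\triangleq\frac1w,\qquad \alpha\triangleq\frac{r_1}{4000(r_0+r_1)}.$$
Divide time into *blocks* of $3mD$ slots. Let $g$ be the function of period $3mD$ with
$$g(u)\triangleq\frac1D\min\Big\{\frac{u}{mD},\,1,\,3-\frac{u}{mD}\Big\},\qquad 0\le u\le3mD.$$
We use the following independent random objects.

- A *mode* $i_t\in\{1,\dots,m\}$ starts at $1$. At each step, it is redrawn uniformly with probability $1/D$.
- Each pair $\chi$ of a block and a mode, called a *cell*, is *live* with probability $\alpha$. Slot $u$ belongs to the cell given by its block and $i_u$.
- Each slot $u$ has Bernoulli variables $X_u$ and $Y_u$ with means $g(u)$ and $p$.

An *ignition* occurs at $u$ if $X_u=1$ and the cell of $u$ is live. It *covers* slot $t>u$ if $Y_u=\dots=Y_{t-1}=0$. The state $s_t$ is $(i_t,G)$, with reward $r_1$, if $t$ is covered. Otherwise it is $(i_t,B)$, with reward $-r_0$.

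Slot $t+1$ is covered exactly when $Y_t=0$ and slot $t$ is covered or has an ignition. Given the live cells, $(s_t)$ is therefore a Markov chain with $2m$ states. It moves from $G$ to $B$ with probability $p$. It moves from $B$ to $G$ with probability $q_t=(1-p)g(t)$ in a live cell and $q_t=0$ otherwise. The choice of live cells thus defines a random source $\mathbf P$.

### B. No policy gains energy

**Proposition 1.** *There are constants $c_0,C_0>0$, depending only on $r_0$ and $r_1$, such that the following hold whenever $L\ge C_0\sqrt m$.*

1. *Every realization satisfies $\|P_{t+1}-P_t\|\le1/L^2$ for all $t$. If $m=1$, then also $q_t\le1/L$ and $p+q_t<1$.*
2. *Every policy $\pi$, even one that knows the distribution of $\mathbf P$, has $\mathbb E\,J_T(\pi,\mathbf P)\le0$ for all $T$.*
3. *For all $T\ge6\sqrt m\,L$, we have $\mathbb E\,J^\star_T(\mathbf P)\ge c_0\,m^{1/4}\,T/\sqrt L$.*

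*Proof:* We use Lemmas 1 and 2, which are proved below. Choose $C_0\ge6$ so large that
$$2\le w\le20\sqrt{Dr_0/r_1}\qquad\text{and}\qquad D/w\ge6/\alpha.$$

The function $g$ vanishes at block boundaries and has slope at most $1/(mD^2)\le1/L^2$ in absolute value. The mode transitions do not depend on time, and $g\le 1/D<1$. This gives the first claim.

For the second claim, we may condition on the private randomness and assume that $\pi$ is deterministic and sleeps from slot $T$ on. A cell is *discovered* at the first harvest that is covered by one of its ignitions. Let $N_{\rm h}$, $N_{\rm s}$ and $N_{\rm d}$ count the harvests, the successful harvests and the discovered cells. By the two lemmas,
$$\mathbb EN_{\rm s}\le5w\,\mathbb EN_{\rm d}\le\frac{10\alpha w^2}{D}\,\mathbb EN_{\rm h}\le\frac{r_0}{r_0+r_1}\,\mathbb EN_{\rm h}.$$
The total reward is $(r_0+r_1)N_{\rm s}-r_0N_{\rm h}$, so its mean is at most zero.

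For the third claim, cut the middle third of each block, where $g=1/D$, into $m$ stretches of $D$ slots. The informed node harvests in the first slot $t_0$ of each stretch and reads the mode. With probability $\alpha$, the cell is live. In that case, the node starts a *visit* at each slot $v=t_0+jw$ with $1\le j\le\lfloor D/w\rfloor-1$. During a visit, it harvests until it fails or has used $w$ slots. At all other times it sleeps.

A visit has at most one failure. It has $w$ successes if three independent events occur:

- The mode is not redrawn between $t_0$ and $v$. This has probability at least $(1-1/D)^D\ge1/4$.
- Some $u\in[v-w,v)$ has $X_u=1$. This has probability at least $1-e^{-w/D}\ge w/(2D)$.
- Every $u\in[v-w,v+w)$ has $Y_u=0$. This has probability $(1-1/w)^{2w}\ge1/16$.

Hence, a visit gains at least $r_1w^2/(128D)-r_0\ge r_0$ on average, and a stretch gains at least
$$\alpha r_0(D/w-2)-r_0\ge\alpha r_0D/(2w).$$
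Since $D\le2L/\sqrt m$, we have $T\ge3mD$, so there are at least $T/(6mD)$ complete blocks. Using only these, the node gains at least $\alpha r_0T/(12w)\ge c_0m^{1/4}T/\sqrt L$. ∎

*Remark 2:* The result carries over to the discounted criterion of [1], because the discounted reward equals $(1-\gamma)\sum_{T\ge1}\gamma^{T-1}J_T$. For every $\gamma$, even the exact solution of the Bayesian adaptive problem with the correct prior has value zero. For the informed policy above, $1-\gamma$ times its mean discounted reward has limit inferior at least $c_0m^{1/4}/\sqrt L$ as $\gamma\to1$.

**Lemma 1.** $\mathbb EN_{\rm s}\le5w\,\mathbb EN_{\rm d}$.

*Proof:* Suppose that a cell with mode $i$ is discovered at time $\sigma$. Condition on the live cells, on $i_0,\dots,i_\sigma$, and on all $X_u,Y_u$ with $u<\sigma$. The time $\sigma$ is a stopping time for this information.

Ignitions before $\sigma$ can cover a slot $t\ge\sigma$ only if $Y_\sigma=\dots=Y_{t-1}=0$. Together they therefore cover at most $w$ such slots on average.

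For $u\ge\sigma$, the probability that $i_u=i$ is at most $(1-1/D)^{u-\sigma}+1/m$. The expected number of further ignitions in the cell is thus at most $(D+3mD/m)/D=4$. Each covers at most $w$ slots on average.

The cell thus covers at most $5w$ slots from $\sigma$ on, in expectation. Every successful harvest is covered by a cell discovered at that harvest or earlier, so summing over cells proves the lemma. ∎

**Lemma 2.** $\mathbb EN_{\rm d}\le(2\alpha w/D)\,\mathbb EN_{\rm h}$.

*Proof:* Let $\nu(u)$ be the first harvest after slot $u$, or $\infty$ if there is none. Fix a cell $\chi$. Consider a second run in which $\chi$ is forced not to be live and all other randomness is unchanged, and define $\nu^0(u)$ for that run.

The two runs see the same observations before $\chi$ is discovered. They therefore take the same actions up to and including the slot of discovery. So $\chi$ can be discovered only if it is live and some $u\in\chi$ has
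$$X_u=1,\qquad \nu^0(u)<\infty,\qquad Y_u=\dots=Y_{\nu^0(u)-1}=0.$$
Nothing is observed during sleep, so $\nu^0(u)$ and the event $\{u\in\chi\}$ are determined by the states of the second run up to slot $u$. They are independent of whether $\chi$ is live and of $X_u,Y_u,Y_{u+1},\dots$. Hence,
$$\Pr(\chi\text{ is discovered})\le\frac\alpha D\,\mathbb E\sum_{u\in\chi}(1-p)^{\nu^0(u)-u}\le\frac{\alpha}{(1-\alpha)D}\,\mathbb E\sum_{u\in\chi}(1-p)^{\nu(u)-u}.$$
The last step holds because the second run is distributed as the first run conditioned on an event of probability $1-\alpha$.

Now sum over cells. Each slot belongs to one cell, and a harvest at $t$ contributes at most $\sum_{u<t}(1-p)^{t-u}\le w$. Since $\alpha\le1/2$, the lemma follows. ∎

## IV. Near-Optimal Policy with Unknown Drifting Transition Probabilities

In this section, we match Proposition 1 up to logarithms for every fixed number of states. The difficulty is that an error in an estimate of $P_t$ is amplified over a long sleep. We therefore estimate multi-step transitions separately, as in [3], but only at lags that are powers of two. Estimates are restarted as in [4], with a different period for each lag. An $n$-step matrix can drift $n$ times faster than $P_t$, so it is forgotten $n$ times sooner.

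### A. Probing and planning

Fix $M=2^\ell\ge2$ and an integer $\Lambda\ge\log_2(kM)$, and let $\kappa\triangleq k^2\Lambda^4$. Divide time into *frames* of $M$ slots. Within a frame, we number the slots $0,\dots,M-1$, and slot $M$ is slot $0$ of the next frame. The *lags* are $n=1,2,4,\dots,M/2$. For lag $n$, the frames are grouped into *epochs* of $K_n\triangleq\kappa M^2/n$ frames.

A *probe* of lag $n$ harvests in slots $t$ and $t+n$, where $t$ is drawn independently and uniformly from $\{0,n,\dots,M-n\}$. Let $N_n(x,y)$ count the probes of lag $n$, in earlier frames of the current epoch of that lag, that saw $x$ and then $y$. Put $N_n(x)\triangleq\sum_yN_n(x,y)$ and $\hat Q_n(x,y)\triangleq N_n(x,y)/N_n(x)$. If $N_n(x)=0$, the row is taken to be uniform.

For $0\le a<b\le M$ with $b-a\ge2$, let $n=n(a,b)$ be the largest power of two that divides $a$ and is smaller than $b-a$. For $a=M-1,\dots,0$, define the following functions on $\mathcal X$:
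$$W_{a,a+1}\triangleq0,\qquad W_{a,b}\triangleq W_{a,a+n}+\hat Q_n\hat F_{a+n,b}\quad(b=a+2,\dots,M),$$
$$u_a\triangleq r-\min_{b>a}W_{a,b},\qquad \hat F_{a,b}\triangleq u_a+W_{a,b}.$$
Minima and inequalities between functions are pointwise. By construction,
$$\hat F_{a,a+1}=u_a,\qquad \hat F_{a,b}=\hat F_{a,a+n}+\hat Q_n\hat F_{a+n,b},\qquad \min_{b>a}\hat F_{a,b}=r. \tag{2}$$

One can read $u_t(x)$ as a price for slot $t$ in state $x$, and $\hat F_{a,b}$ as the estimated price of slots $a,\dots,b-1$. The total price of a frame does not depend on the policy. This is a linear programming duality argument, a tool used for known chains in [11].

**Algorithm 1 (policy $\pi_M$).** In each frame:

1. Harvest in slot $0$, and compute the matrices $\hat Q_n$ and the functions $\hat F_{a,b}$.
2. Follow the *plan*: after a planned harvest in slot $a$, starting with $a=0$, plan the next one for a slot $b$ that minimizes $\hat F_{a,b}(s_a)$.
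3. In addition, make one probe of every lag. Its outcome is used only in later frames.

The computation takes $O(k^2M^2)$ arithmetic operations per frame.

### B. Regret for a given frame length

All implied constants in this section are absolute.

**Proposition 2.** *If the source is $L$-coherent and $L\le\kappa M^2$, then for every $T'\le T$,*
$$\mathrm{Reg}_{T'}(\pi_M)=O\Big(\frac{\Lambda T}{M}+\kappa M^2+\frac{\Lambda^3\kappa M^3T}{L^2}\Big).$$

*Proof:* We use Lemmas 3 and 4, which close this section. Fix a deterministic optimal policy for horizon $T'$, and add to it a harvest in slot $0$ of each frame. This costs at most one per frame. The probes cost $\pi_M$ at most $2\ell$ per frame, and a final incomplete frame contributes at most $M$. It remains to compare the modified optimal policy with the plan in complete frames.

*Notation for one frame.* Condition on the *history*, that is, the states up to slot $0$ and the earlier probe positions. Let $Q_{a,b}$ be the true transition matrix from slot $a$ to slot $b$. Define
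$$\lambda\triangleq\ln(2k^2M^3),\qquad \varepsilon_n(x)\triangleq\frac{k\lambda}{\max\{1,N_n(x)\}},\qquad d\triangleq\max_n\ n\cdot\mathrm{osc}(\text{current epoch of lag }n).$$
Call the frame *accurate* if
$$\big|(\hat Q_n-Q_{a,a+n})f\big|\le\eta\,\hat Q_nf+U\big(\varepsilon_n/\eta+d\big) \tag{3}$$
for every lag $n$, every multiple $a<M$ of $n$, every $U>0$ and $f:\mathcal X\to[0,U]$, and every $\eta=i/(4\ell M)$ with $i\in\{1,\dots,M\}$. Accuracy is determined by the history. By Lemma 3, it fails with probability at most $1/M$, so inaccurate frames cost at most one per frame on average.

Next, define
$$F_{a,b}(x)\triangleq\mathbb E\Big[\sum_{a\le t<b}u_t(s_t)\,\Big|\,s_a=x\Big],\qquad \mathcal E_{a,b}(x)\triangleq\mathbb E\Big[\sum_{(t,n)}\varepsilon_n(s_t)\,\Big|\,s_a=x\Big].$$
The second sum runs over lags $n$ and multiples $t$ of $n$ with $a\le t$ and $t+n<b$.

*Regret in an accurate frame.* Put
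$$\Delta_{a,b}\triangleq(b-a)\Big(\frac{2+2\ell}{M}+8\ell^2d\Big)+16\ell^2M\,\mathcal E_{a,b}.$$
Since $\hat F_{a,b}\ge r$, $|r|\le1$ and $b-a\le M$, Lemma 4 gives $F_{a,b}\ge r-\Delta_{a,b}$. At a state where $\hat F_{a,b}=r$, it also gives $F_{a,b}\le r+\Delta_{a,b}$. By (2), the latter applies to every choice made by the plan.

Let $0=\tau_0<\tau_1<\cdots$ be the harvest times in the frame of either policy, followed by $M$. Each $\tau_{i+1}$ is determined by the states up to $\tau_i$. The Markov property therefore gives
$$\mathbb E\sum_iF_{\tau_i,\tau_{i+1}}(s_{\tau_i})=F_{0,M}(s_0),\qquad \mathbb E\sum_i\Delta_{\tau_i,\tau_{i+1}}(s_{\tau_i})\le\Delta_{0,M}(s_0).$$
The modified optimal policy thus gains at most $F_{0,M}(s_0)+\Delta_{0,M}(s_0)$, and the plan gains at least $F_{0,M}(s_0)-\Delta_{0,M}(s_0)$. The difference is
$$O\big(\ell+\ell^2M\,\mathcal E_{0,M}(s_0)+\ell^2Md\big). \tag{4}$$

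*Summing over frames.* The first term of (4) contributes $O(\Lambda T/M)$.

For the second term, let $x_n$ be the first state seen by the frame's probe of lag $n$. The probe position is uniform, so
$$\mathcal E_{0,M}(s_0)\le\sum_n\frac Mn\,\mathbb E[\varepsilon_n(x_n)\mid\text{history}].$$
Each probe increases $N_n(x_n)$ by one. Over an epoch, the values $\varepsilon_n(x_n)$ therefore sum to at most $k\lambda\cdot k(2+\ln K_n)=O(k^2\Lambda^2)$. An epoch of lag $n$ thus contributes $O(\kappa M^2/n)=O(K_n)$. There are at most $T/(MK_n)+1$ such epochs, so the total over all lags is $O(\Lambda T/M+\kappa M^2)$.

For the third term, the oscillation of an epoch is at most the sum of the oscillations of the windows in (1) that meet it. Every epoch has at least $2\kappa M^2\ge L+1$ slots, so a window meets at most two epochs of each lag. Hence, the sum of $d$ over all frames is at most
$$\sum_nnK_n\cdot\frac{4T}{L^2}=\frac{4\ell\kappa M^2T}{L^2}.$$
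Multiplying by $\ell^2M$ gives the last term of the proposition. ∎

### C. Adapting to an unknown rate of drift

Set $\Lambda\triangleq\lceil\log_2(kT)\rceil$. Let $M(L)$ be the largest power of two not exceeding $\sqrt{L/(k\Lambda^3)}$, and let $M_0\triangleq M(\sqrt T)$. If $M_0<2$, the node simply sleeps.

Otherwise, imagine the policies $\pi_2,\pi_4,\dots,\pi_{M_0}$ all running on the same trajectory. We choose among them by exponential weights with sampled feedback, in the manner of label-efficient prediction [12]. Divide time into *rounds* of $H\triangleq\kappa M_0^3$ slots. Policy $\pi_M$ forgets all its data at multiples of $\kappa M^3$, which divides $H$, so the node can start following it in any round.

**Algorithm 2.** Sleep in a final incomplete round. In each complete round $j$:

1. Draw $M$ with probability $\omega_{j,M}$ proportional to $\exp\big(\frac14\sum_{i<j}y_{i,M}\big)$, and follow $\pi_M$.
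2. Cut the round into segments of $M_0^2$ slots. Draw one uniformly in advance, call it the *audit*, and harvest throughout it.
3. For every $M$, also make the probes of $\pi_M$ between its last complete restart and the audit.
4. For every $M$, let $y_{j,M}$ be the average reward per slot of $\pi_M$ during the audit.

The observations from steps 2 and 3 determine the actions of every $\pi_M$ during the audit, so step 4 can be carried out.

**Proposition 3.** *Algorithm 2 uses only $k$, $r$ and $T$. For every integer $1\le L\le\sqrt T$ and every $L$-coherent source, its regret is*
$$O\Big(\sqrt k\,\log^{5/2}(kT)\,\frac{T}{\sqrt L}\Big).$$

*Proof:* The regret is at most $T$, which proves the claim if $M(L)<2$. Assume $M(L)\ge2$, and let $T'\triangleq H\lfloor T/H\rfloor$.

Steps 2 and 3 add at most $M_0^2+\sum_M2\Lambda\kappa M^2\le4\Lambda H/M_0$ harvests per round. Their total cost is at most $4\Lambda T/M_0$.

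Divide time into *groups* of $M_0$ slots. Let $\pi^\circ$ be the informed policy that harvests in the first slot of each group and then maximizes its expected reward within that group. By the Markov property, in each group it does at least as well as any policy that harvests in the first slot, conditionally on the past. This applies to every $\pi_M$. It also applies to an optimal policy with one harvest added per group, so
$$J_{T'}(\pi^\circ)\ge J^\star_{T'}-T/M_0.$$

Let $z_{j,M}\in[-1,1]$ be the average reward per slot of $\pi^\circ$ during audit $j$, minus $y_{j,M}$. It is the average of $M_0$ terms in $[-1,1]$, one for each group in the audit. Given the audit position, all probe positions and the states up to the start of its group, each term has conditional mean in $[0,1]$.

Write $z_{j,M}=\mu+\zeta$, where $\mu\in[0,1]$ is the average of these conditional means and $\zeta$ is an average of $M_0$ martingale differences. Let $\mathbb E_j$ denote expectation given the past at the start of round $j$. Then
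$$\mathbb E_j\,z_{j,M}^2\le2\,\mathbb E_j\mu^2+2\,\mathbb E_j\zeta^2\le2\,\mathbb E_j\,z_{j,M}+2/M_0. \tag{5}$$

The weights are also proportional to $\exp(-\frac14\sum_{i<j}z_{i,M})$, and there are at most $\Lambda$ of them. Apply $e^{-x}\le1-x+x^2$, valid for $|x|\le1$, to the ratio of successive total weights. This gives the usual bound
$$\sum_{j,M}\omega_{j,M}z_{j,M}\le\sum_jz_{j,M(L)}+4\ln\Lambda+\frac14\sum_{j,M}\omega_{j,M}z_{j,M}^2.$$
Taking expectations, using (5) and rearranging, we obtain
$$\mathbb E\sum_{j,M}\omega_{j,M}z_{j,M}\le2\,\mathbb E\sum_jz_{j,M(L)}+8\ln\Lambda+\frac{T}{HM_0}.$$
Because the audit is uniform, $H\,\mathbb E_jz_{j,M}$ is the expected shortfall of $\pi_M$ against $\pi^\circ$ in round $j$. Multiplying by $H$ and adding the other costs bounds the regret of Algorithm 2 by
$$2\,\mathrm{Reg}_{T'}(\pi_{M(L)})+O\big(\Lambda H+\Lambda T/M_0\big).$$

Finally, let $M=M(L)\le M_0$. The definitions give
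$$L\le\frac{k\Lambda L}{4}\le\kappa M^2\le H\le\frac{T}{\Lambda^2M_0},\qquad \Lambda^2\kappa M^4\le L^2.$$
So Proposition 2 applies, and every term is $O(\Lambda T/M)=O(\sqrt k\,\Lambda^{5/2}T/\sqrt L)$. ∎

**Lemma 3.** *Each complete frame is accurate with probability at least $1-1/M$.*

*Proof:* Condition on the probe positions, and fix $n,x,y,\eta$. For the $j$th earlier probe of lag $n$ in the epoch, let $Z_j$ indicate that it saw $x$ and then $y$. Let $\mu_j$ be the mean of $Z_j$ given the states up to the start of that probe. Put $S\triangleq\sum_jZ_j=N_n(x,y)$ and $\bar S\triangleq\sum_j\mu_j$.

For $z=\pm\eta$, the variable $\prod_j(1+z)^{Z_j}e^{-z\mu_j}$ has mean at most one. By Markov's inequality and $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$|S-\bar S|\le\eta S+\lambda/\eta$$
except with probability $2e^{-\lambda}$. The union bound over $n,x,y,\eta$ gives failure probability at most $2\ell k^2Me^{-\lambda}\le1/M$.

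Suppose that all these inequalities hold. If $N_n(x)=0$, then (3) is trivial at $x$. Otherwise, let $\bar Q(x,\cdot)$ be the average of the true transition rows of the probes that started in $x$, so that $\bar S=N_n(x)\bar Q(x,y)$. Multiplying by $f(y)/N_n(x)$ and summing over $y$ gives
$$|(\hat Q_n-\bar Q)f(x)|\le\eta\,\hat Q_nf(x)+U\varepsilon_n(x)/\eta.$$
Both $Q_{a,a+n}$ and the transition matrix of each probe are products of $n$ matrices from the current epoch. Exchanging the factors one at a time shows that they differ by at most $d$ in norm. Thus $|(\bar Q-Q_{a,a+n})f(x)|\le Ud$, and (3) follows. ∎

The last lemma replaces a mixing assumption. The function $\hat F_{a,b}+1$ can be large, but it is nonnegative by (2), so its estimation error can be charged to its own mean. Bounds of this type underlie variance-aware analyses of reinforcement learning [13].

**Lemma 4.** *In an accurate frame, for all $0\le a<b\le M$,*
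$$|\hat F_{a,b}-F_{a,b}|\le\frac{b-a}{M}\,(\hat F_{a,b}+1)+(b-a)\Big(\frac{2\ell}{M}+8\ell^2d\Big)+16\ell^2M\,\mathcal E_{a,b}.$$

*Proof:* We first bound the range of $\hat F$. Since $\hat F\ge-1$, we have $W_{a,b}\ge W_{a,a+n}-1$. The interval $(a,a+n)$ is then halved repeatedly, so $W_{a,b}\ge-1-\log_2n\ge-\ell$. Hence $u_a\le1+\ell$, and (2) gives
$$-1\le\hat F_{a,b}\le(1+\ell)(b-a). \tag{6}$$

Next we bound the depth of the recursion. Let $h(a,a+1)\triangleq0$ and $h(a,b)\triangleq1+\max\{h(a,a+n),h(a+n,b)\}$. Call $(a,b)$ *short* if $b-a\le2^j$ for some $j\le\ell$ with $2^j$ dividing $a$. Induction on $j$ gives $h(a,b)\le j$ in this case. If $(a,b)$ is not short, then $n$ is the largest power of two dividing $a$. The left part is then short, and the right part starts at a multiple of $2n$. This can happen at most $\ell$ times in succession, so $h(a,b)\le2\ell$.

It now suffices to prove, by induction on $h=h(a,b)$, that
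$$|\hat F_{a,b}-F_{a,b}|\le\theta_{a,b}(\hat F_{a,b}+1)+\rho_{a,b},$$
where
$$\theta_{a,b}\triangleq\frac{h\,(b-a)}{2\ell M},\qquad \rho_{a,b}\triangleq h\,(b-a)\Big(\frac1M+4\ell d\Big)+16\ell^2M\,\mathcal E_{a,b}.$$
For $h=0$, both $\hat F_{a,b}$ and $F_{a,b}$ equal $u_a$.

For $h\ge1$, write $c\triangleq a+n$, $Q\triangleq Q_{a,c}$, $f\triangleq\hat F_{c,b}+1$ and $\xi\triangleq|(\hat Q_n-Q)f|$. By (6), $0\le f\le2\ell(b-a)$. Applying (3) with $\eta=(b-a)/(4\ell M)$ gives
$$\xi\le\eta\,\hat Q_nf+8\ell^2M\varepsilon_n+2\ell(b-a)d. \tag{7}$$
Since $F_{a,b}=F_{a,c}+QF_{c,b}$, and both $Q$ and $\hat Q_n$ preserve constants,
$$\hat F_{a,b}-F_{a,b}=(\hat F_{a,c}-F_{a,c})+Q(\hat F_{c,b}-F_{c,b})+(\hat Q_n-Q)f.$$
The number $\theta'\triangleq\theta_{a,b}-2\eta$ lies in $[0,1]$ and is at least $\theta_{a,c}$ and $\theta_{c,b}$. The induction hypothesis, the bound $Qf\le\hat Q_nf+\xi$, and (7) yield
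$$\begin{aligned}|\hat F_{a,b}-F_{a,b}|&\le\theta'\big(\hat F_{a,c}+1+\hat Q_nf\big)+2\xi+\rho_{a,c}+Q\rho_{c,b}\\&\le\theta_{a,b}\big(\hat F_{a,c}+1+\hat Q_nf\big)+16\ell^2M\varepsilon_n+4\ell(b-a)d+\rho_{a,c}+Q\rho_{c,b}.\end{aligned}$$
By (2), the expression in parentheses equals $(\hat F_{a,b}+1)+1$, and the extra $\theta_{a,b}$ is at most $(b-a)/M$. Moreover,
$$\varepsilon_n+\mathcal E_{a,c}+Q\mathcal E_{c,b}\le\mathcal E_{a,b},$$
because the three terms count disjoint sets of pairs, all of which are counted in $\mathcal E_{a,b}$. The additive terms thus sum to at most $\rho_{a,b}$, which completes the induction. ∎

## V. Examples

### A. Two models of drift

The minimax regret of a class of sources is the infimum, over policies, of the supremum of the regret over the class.

**Proposition 4.** *Fix $k$ and a reward function that takes both signs. For large $T$, the minimax regret lies between $cR$ and $CR\log^{5/2}T$, with $c,C>0$ depending only on $k$ and $r$, in each of the following cases.*

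1. *The total drift is at most $V$, where $1\le V\le T$, and $R=V^{1/4}T^{3/4}$.*
2. *$\|P_t-P_{t'}\|\le(|t-t'|/T)^\beta$ for all $t,t'$, where $0<\beta\le1$, and $R=T^{(2+\beta)/(2+2\beta)}$.*

*Proof:* Let $L^*\triangleq\sqrt{T/V}$ in the first case and $L^*\triangleq T^{\beta/(1+\beta)}$ in the second. Then $1\le L^*\le\sqrt T$ and $R=T/\sqrt{L^*}$.

With $L=\lfloor L^*\rfloor$, every source in the class is $L$-coherent. In the first case, this is Remark 1. In the second, there are at most $2T/L$ windows, each with oscillation at most $(L/T)^\beta\le1/L$. Proposition 3 gives the upper bound.

For the lower bound, apply Proposition 1 with $m=1$ and $L=\lceil\max\{L^*,C_0\}\rceil$. Use two states whose rewards have opposite signs, and make the other states absorbing and unreachable. The total drift is at most $T/L^2$, which is at most $V$ in the first case. In the second case,
$$\|P_t-P_{t'}\|\le\frac1L\min\Big\{\frac{|t-t'|}{L},1\Big\}\le\frac{|t-t'|^\beta}{L^{1+\beta}}\le\Big(\frac{|t-t'|}{T}\Big)^\beta.$$
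For any policy, the mean regret over the random source is at least $c_0T/\sqrt L$, so some realization attains this value. ∎

For $k=2m$ states with the rewards of Section III, and $C_0\sqrt m\le L\le\sqrt T$, Propositions 1 and 3 likewise place the minimax regret of $L$-coherent sources between $\Omega(k^{1/4}T/\sqrt L)$ and $\tilde O(k^{1/2}T/\sqrt L)$.

### B. Comparison with free observations

Suppose instead that both nodes are told the state after every slot. The informed node then harvests in slot $t$ when $P_{t-1}r(s_{t-1})>0$, and the restart argument of [4] applies.

On a window of $W$ slots, exponential weights over the $2^k$ maps from the last state to an action has regret $O(\sqrt{kW})$ against the best map [12]. The map that is optimal for the first matrix of the window loses, per slot, at most twice the oscillation of the window. For fixed $k$ and $W=\lceil(T/V)^{2/3}\rceil$, the total regret is
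$$O(T/\sqrt W+WV)=O(V^{1/3}T^{2/3}).$$
The larger exponent in Proposition 4 is therefore caused by the feature introduced in [1]: the node cannot see the source while it sleeps.

## VI. Conclusions and Future Work

### A. Conclusions

We determined how far learning policies for the harvest-or-sleep problem can be extended to drifting sources. A drift of $\delta$ per slot in a single Gilbert-Elliott parameter can hide a net energy rate of order $\delta^{1/4}$ from every policy. For a fixed number of levels and $1\le V\le T$, the resulting bound $V^{1/4}T^{3/4}$ is attained up to logarithms, without a mixing assumption or knowledge of $V$.

### B. Future Work

Our bounds differ by a factor $k^{1/4}\log^{5/2}(kT)$, and we have not determined the rate for total drift below one. Algorithm 2 also assumes that the node can always afford its probes. It remains open how large a battery is needed to achieve the same regret.

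## References

[1] Z. Zou, A. Gidmark, T. Charalambous and M. Johansson, "Optimal radio frequency energy harvesting with limited energy arrival knowledge," arXiv:1508.00285, 2015.

[2] S. Filippi, O. Cappé and A. Garivier, "Optimally sensing a single channel without prior information: The tiling algorithm and regret bounds," *IEEE J. Sel. Topics Signal Process.*, 2011.

[3] R. Ortner, D. Ryabko, P. Auer and R. Munos, "Regret bounds for restless Markov bandits," arXiv:1209.2693, 2012.

[4] O. Besbes, Y. Gur and A. Zeevi, "Stochastic multi-armed-bandit problem with non-stationary rewards," in *Proc. NeurIPS*, 2014.

[5] W. C. Cheung, D. Simchi-Levi and R. Zhu, "Reinforcement learning for non-stationary Markov decision processes: The blessing of (more) optimism," in *Proc. ICML*, 2020.

[6] W. Mao, K. Zhang, R. Zhu, D. Simchi-Levi and T. Başar, "Model-free non-stationary RL: Near-optimal regret and applications in multi-agent RL and inventory control," arXiv:2010.03161.

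[7] C.-Y. Wei and H. Luo, "Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach," in *Proc. COLT*, 2021.

[8] M. K. C. Shisher, V. Tripathi, M. Chiang and C. G. Brinton, "Online learning of Whittle indices for restless bandits with non-stationary transition kernels," arXiv:2506.18186, 2025.

[9] Y.-H. Hung, P.-C. Hsieh and K. Wang, "Non-stationary restless multi-armed bandits with provable guarantee," arXiv:2508.10804, 2025.

[10] N. Musavi, G. Puthumanaillam, R. Hernandez, W. Schafer and M. Ornik, "When should a robot replan? Regret-guided update scheduling in time-varying MDPs," arXiv:2606.16972, 2026.

[11] S. Guha, K. Munagala and P. Shi, "Approximation algorithms for restless bandit problems," *J. ACM*, 2010.

[12] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[13] M. G. Azar, I. Osband and R. Munos, "Minimax regret bounds for reinforcement learning," in *Proc. ICML*, 2017.
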